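# Can the Window Be Too Short? The Maturity-Weighted Lepski Rule Accepts Its Oracle Window

Claude

*Autonomous unpublished manuscript*

## Abstract

When outcomes arrive late, an adaptive window must correct each cohort for the share of its outcomes seen so far. Yin et al. (2026, Theorem 2) prove an oracle inequality for Lepski's rule with this correction, together with a minimax lower bound. This note gives a simpler proof of both parts, for the same rule and under the same assumptions. The key observation is that the expectations of two nested window estimates differ by at most the *difference* of their bias bounds. A window that minimises bias plus noise therefore passes every comparison, and the case in which the rule stops too early disappears. The proof uses neither Bernstein's inequality nor the Bretagnolle–Huber inequality. Its only tools are $1+y\le e^y$, Markov's inequality, a union bound and Cauchy–Schwarz. The stated constants improve from 20 to 19 and from $1/(4e)$ to $1/4$, and the lower bound loses one restriction.

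## 1 Introduction

A recent cohort of loans shows few defaults partly because it is young. An adaptive window that ignores this mistakes age for drift and discards the older data. Yin et al. (2026) repair the window by dividing its event count by its expected maturity. Their Theorem 2, the optimality guarantee for this repair, is the main theorem reproved here.

Existing analyses of such rules must deal with a window that comes out too short, and they do so in two ways. The first treats it as a separate case (Mazzetto & Upfal, 2023; Han et al., 2024). Yin et al. take this route: they find a rejected comparison and deduce from it that the drift is large. The second shows that the rule accepts the last window whose bias bound is below its noise bound, and then compares that window with the best one (Lepskii, 1991; Mathé, 2006). The comparison costs a factor set by the ratio of consecutive noise bounds (Blanchard et al., 2019, Theorem 3.2; Su et al., 2020). No absolute constant bounds that ratio here, because the second cohort can be arbitrarily more mature than the first.

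**Contributions.** The proof in this note needs neither device.

- **The rule accepts its oracle window** (Section 3). One monotonicity property of running averages shows that the minimiser of the error bound passes all comparisons. The triangle inequality then gives the upper bound (Theorem 1(i)).
- **One second moment gives the lower bound** (Section 3). The bound holds with a larger probability and over a wider range of separations than before (Theorem 1(ii)).
- **The companion results follow quickly** (Section 4). After clipping the estimate, the two bounds match without the "typical case" assumption of Yin et al. (Corollary 2). Their theorem on the collapse of uncorrected windows also has a short proof (Proposition 3).

Appendix A contains complete proofs, none of which relies on a cited result.

## 2 Setup

The model and the rule are those of Yin et al. There are $N$ cohorts of $n$ units, numbered from the youngest, with known maturities $0<m_1\le\dots\le m_N\le1$. The labels $Y_{ij}\in\{0,1\}$ are independent, with $\mathbb E Y_{ij}=m_jp_j$. The rates belong to the *drift class*
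$$|p_j-p_{j+1}|\le\delta,\qquad 0\le p_{\min}\le p_j\le p_{\max}\le1,$$
and the aim is to estimate $p_1$.

**Windows.** Let $S_{(k)}$ count the positive labels in the $k$ youngest cohorts, and let $M_k=\sum_{j\le k}m_j$. The window estimate, its mean and its bias bound are
$$\hat p_k=\frac{S_{(k)}}{nM_k},\qquad \bar p_k=\frac1{M_k}\sum_{j\le k}m_jp_j,\qquad B_k=\frac\delta{M_k}\sum_{j\le k}m_j(j-1).$$
Yin et al. also write $\delta\bar a_k$ for $B_k$. Fix $\alpha\in(0,1)$, and put $L=\log(2N/\alpha)$ and $\sigma_k=\sqrt{L/(nM_k)}$.

**The rule.** The data-driven radius of Yin et al. is $\hat w_k=(\sqrt{2U_kL}+L/3)/(nM_k)$, where $U_k=(\sqrt{L/2}+\sqrt{S_{(k)}+5L/6})^2$. Multiplied out, this reads
$$\hat w_k=\sigma_k\sqrt{2\hat p_k+\tfrac53\sigma_k^2}+\tfrac43\sigma_k^2. \tag{1}$$
Let $r_k=\max_{l\ge k}\hat w_l$, which is nonincreasing in $k$. Window $k$ is *accepted* if
$$|\hat p_k-\hat p_j|\le2(r_k+r_j)\qquad\text{for all }j<k,$$
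and $\hat k$ is the largest accepted window. Call any minimiser of $r_k+2B_k$ an *oracle window*.

## 3 The rule accepts its oracle window

Can the rule, which does not know $\delta$, stop short of an oracle window? With high probability it does not.

**Theorem 1** (Maturity-weighted Lepski rule).

(i) *For every sequence in the drift class, with probability at least $1-\alpha$, every oracle window is accepted and*
$$|\hat p_{\hat k}-p_1|\le\min_{k\le N}\Big\{11B_k+8\sqrt{\frac{p_{\max}L}{nM_k}}+19\frac{L}{nM_k}\Big\}.$$

(ii) *Let $0<\Delta\le p_{\max}-p_{\min}$ and $k(\Delta)=\min(N,\lceil\Delta/\delta\rceil)$, with $k(\Delta)=N$ if $\delta=0$. If*
$$2n\Delta^2M_{k(\Delta)}\le p_{\max}(1-p_{\max}), \tag{2}$$
*then every estimator $\tilde p$ satisfies $\mathbb P(|\tilde p-p_1|\ge\Delta/2)\ge1/4$ for some sequence in the drift class.*

This contains Theorem 2 of Yin et al. Their part (i) has the constant 20 on all three terms. Their part (ii) gives probability $1/(4e)$ at $\Delta=\Delta^*$, the largest solution of (2) that does not exceed $\min(p_{\max}-p_{\min},\,p_{\max}/2)$. If $\Delta^*=0$, their claim is trivial.

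The upper bound rests on the inequality
$$|\bar p_k-\bar p_j|\le B_k-B_j\qquad(j\le k). \tag{3}$$
The original proof compares both means with $p_1$, which gives only $B_k+B_j$.

*In words:* an oracle window beats a shorter one because it saves more in radius than it adds in bias bound. By (3), the added bias bound also limits how far the mean can move between the two windows. The shorter window's radius therefore covers the move, and the comparison is passed.

*What was known and what is new.* Showing that a suitable index is accepted, and then applying the triangle inequality, is the classical pattern of Lepskii (1991). Mazzetto & Upfal (2023) also use the difference between the means of nested windows, which they estimate to decide whether to double a window. The square-root tail bound used for the noise is due, for binomial variables, to Okamoto (1959). The lower bound is Le Cam's two-point method in its $\chi^2$ form (Tsybakov, 2009, Chapter 2), applied to the linear ramp of Yin et al. turned upside down. The new step is to use (3) to show that the *exact minimiser* is accepted. I know of no earlier use of it for this purpose.

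## 4 The bounds match after clipping, and uncorrected windows collapse

How close are the two bounds? Yin et al. match them in the *typical case*: $\Delta^*$ is below both of its caps, and the associated window has $nM_kp_{\max}\ge L$. Clipping the estimate removes both conditions.

**Corollary 2** (Matching bounds). *Let $p_{\min}<p_{\max}<1$ and $K=\sqrt{2L/(1-p_{\max})}$. With probability at least $1-\alpha$, the estimate $\hat p_{\hat k}$ clipped to $[p_{\min},p_{\max}]$ has error at most $(11+27K)\Delta^*$. In the typical case, no clipping is needed.*

For uncorrected windows, write $y_j=n^{-1}\sum_iY_{ij}$ and $\hat\mu_k=(y_1+\dots+y_k)/k$. Say that a rule has *thresholds below $\tau$* if it can select $k\ge2$ only when $y_1$ differs by less than $\tau$ from $\hat\mu_k$ or from the average of $y_2,\dots,y_k$. This covers the threshold conditions that Yin et al. impose on Lepski's rule, the Goldenshluger–Lepski rule and ADWIN. The next result is their Theorem 1, with 128 in place of 134.

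**Proposition 3** (Collapse). *Let $p_j\equiv p>0$ and $\Delta_m=m_2-m_1>0$, and let the rule have thresholds below $p\Delta_m/4$. With probability at least $1-2N\exp(-np\Delta_m^2/128)$:*

(i) *the rule selects $k=1$;*

(ii) *$\hat\mu_1\le pm_1+p\Delta_m/8$, and hence $p-\hat\mu_1\ge p(1-m_1)-p\Delta_m/8$;*

(iii) *$|\hat\mu_k-p|<|\hat\mu_1-p|$ for all $k\ge2$.*

*In words:* without the correction, the rule picks the shortest and worst window. With it, the rule picks a window at least as long as the oracle's.

## 5 Discussion

**Why the proof is simpler.** The original proof is not long, but each of its stages contains a step that can be dropped.

| Stage | Yin et al. (2026, Appendix B.2) | This note |
|---|---|---|
| Noise | Bernstein's inequality, a quadratic inversion to bound the mean by the count, and a separate reverse bound | One two-sided bound, proved directly and symmetric in the count and its mean |
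| Selection | Two cases, one of which analyses a rejected comparison | One case, since the oracle window is accepted |
| Lower bound | Kullback–Leibler divergence, its $\chi^2$ bound and Bretagnolle–Huber | One second moment and Cauchy–Schwarz |

**Limitations.** Inequality (3) uses the bound on each step $|p_j-p_{j+1}|$, which is the hypothesis of the theorem. The two-case argument needs only a monotone bias bound. It remains useful for misstated maturities (Corollary 3 of Yin et al.), which this note does not treat. The constants are not optimised: before rounding up to 20, the original proof has 5 on the drift term, against 11 here.

## Use of AI tools

This note was written by Claude (Anthropic). The proofs have not been machine-checked.

## A Proofs

### A.1 Theorem 1

*Drift.* Both sequences $\delta(j-1)\pm p_j$ are nondecreasing in $j$. Their running weighted averages $B_k\pm\bar p_k$ are therefore nondecreasing in $k$, which is (3). Taking $j=1$ in (3) gives $|\bar p_k-p_1|\le B_k$.

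*Noise.* Let $S$ be a sum of independent Bernoulli variables with $\mathbb ES=\mu>0$. For $x>0$ and $t=\sqrt{x/\mu}$, the inequality $1+y\le e^y$ gives $\mathbb Et^S\le e^{\mu(t-1)}$ and $t^{-x}\le e^{x(1/t-1)}$. Multiplying,
$$\mathbb E\,t^{S-x}\le e^{-(\sqrt x-\sqrt\mu)^2}.$$
Now $t^{S-x}\ge1$ whenever $S\ge x\ge\mu$ or $S\le x\le\mu$. For any $\ell>0$, Markov's inequality at $\sqrt x=\sqrt\mu\pm\sqrt\ell$ thus gives
$$\mathbb P\big(|\sqrt S-\sqrt\mu|>\sqrt\ell\,\big)\le2e^{-\ell}. \tag{4}$$
(The lower tail is empty if $\mu\le\ell$, and (4) is trivial if $\mu=0$.)

Apply (4) with $\ell=L$ to each $S_{(k)}$. With probability at least $1-\alpha$, we have $|\sqrt{\hat p_k}-\sqrt{\bar p_k}|\le\sigma_k$ for all $k$. Work on this event. By (1),
$$|\hat p_k-\bar p_k|\le\sigma_k\big(2\sqrt{\hat p_k}+\sigma_k\big)\le\tfrac32r_k. \tag{5}$$
Also $\sqrt{\hat p_k}\le\sqrt{p_{\max}}+\sigma_k$, so the square root in (1) is at most $\sqrt{2p_{\max}}+2\sigma_k$, as squaring shows. Since $\sigma_k$ decreases in $k$,
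$$r_k\le\sigma_k\sqrt{2p_{\max}}+\tfrac{10}3\sigma_k^2. \tag{6}$$

*Part (i).* Let $k$ minimise $r_k+2B_k$, and let $j<k$. Then $B_k-B_j\le\frac12(r_j-r_k)$, so (3) and (5) give
$$|\hat p_k-\hat p_j|\le\tfrac32(r_k+r_j)+\tfrac12(r_j-r_k)\le2(r_k+r_j).$$
Thus $k$ is accepted, and $\hat k\ge k$. Since $\hat k$ is accepted too, $|\hat p_{\hat k}-\hat p_k|\le2(r_{\hat k}+r_k)\le4r_k$. Hence
$$|\hat p_{\hat k}-p_1|\le4r_k+\tfrac32r_k+B_k\le\tfrac{11}2\min_{l\le N}(r_l+2B_l).$$
Insert (6), and note that $11\sqrt2/2<8$ and $55/3<19$. ∎

*Part (ii).* Write $q=p_{\max}$; condition (2) forces $0<q<1$. Let $d_j=(\Delta-\delta(j-1))_+$, which lies in $[0,\Delta]$ and vanishes for $j>k(\Delta)$. Let $P$ be the law of the labels when $p_j\equiv q$, and $Q$ their law when $p_j=q-d_j$. Both sequences belong to the drift class.

Under $P$, the likelihood ratio of one label in cohort $j$ has second moment $1+m_jd_j^2/\{q(1-m_jq)\}$. By independence, $m_j\le1$ and (2), the full ratio $R=dQ/dP$ satisfies
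$$\mathbb E_PR^2\le\exp\Big\{\frac{n\Delta^2M_{k(\Delta)}}{q(1-q)}\Big\}\le e^{1/2}<2.$$
Let $A=\{|\tilde p-q|\ge\Delta/2\}$. If $P(A)\ge1/4$, the claim holds under $P$. Otherwise Cauchy–Schwarz gives
$$Q(A)=\mathbb E_P[R\,\mathbf 1_A]\le\sqrt{2P(A)}<3/4.$$
Outside $A$, the estimate is more than $\Delta/2$ from $q-\Delta$, so the claim holds under $Q$. Independent randomisation of $\tilde p$ does not change $R$, so randomised estimators are covered. ∎

### A.2 Corollary 2

The clipped error never exceeds $p_{\max}-p_{\min}$, which is at most $2\Delta^*$ if $\Delta^*$ equals either cap.

Otherwise, every $\Delta$ slightly above $\Delta^*$ violates (2), and all these $\Delta$ share one value $k=k(\Delta)$. Since $B_k\le\delta(k-1)<\Delta$, letting $\Delta\downarrow\Delta^*$ gives
$$B_k\le\Delta^*,\qquad \sigma_k\sqrt{p_{\max}}\le K\Delta^*.$$
If $\sigma_k^2\le p_{\max}$, Theorem 1(i) bounds the error by $(11+27K)\Delta^*$, with or without clipping. This includes the typical case, because the window used there by Yin et al. is either $k(\Delta^*)$ or $k$, and $k(\Delta^*)\le k$. If $\sigma_k^2>p_{\max}$, the clipped error is at most $p_{\max}\le\sigma_k\sqrt{p_{\max}}\le K\Delta^*$. ∎

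### A.3 Proposition 3

*Good event.* Put $x=p\Delta_m/8$ and $\ell=nx^2/(2p)=np\Delta_m^2/128$. For each $j\ge2$, inequality (4) shows that, except with probability $2e^{-\ell}$,
$$|y_j-pm_j|\le2\sqrt{p\ell/n}+\ell/n=\sqrt2\,x+\frac{x^2}{2p}\le2x.$$
For the youngest cohort, let $a=pm_1+x\le p$ and $u=x/p$. Apply Markov's inequality to $(1+u)^{ny_1}$ and use $\log(1+u)\ge u-u^2/2$:
$$\mathbb P(y_1>a)\le e^{n\{pm_1u-a\log(1+u)\}}\le e^{n(-xu+pu^2/2)}=e^{-\ell}.$$
With probability at least $1-2Ne^{-\ell}$, all these bounds hold and $y_1\le a$.

*On this event.* Since $p\ge pm_2=pm_1+8x$, we have $y_1\le p-7x$, and every older $y_j$ lies in $[y_1+5x,\ p+2x]$. For $k\ge2$, both $\hat\mu_k$ and the average of $y_2,\dots,y_k$ therefore lie in $[y_1+\frac52x,\ p+2x]$. The thresholds are below $2x$, which gives (i). Part (ii) is $y_1\le a$. Every point of the last interval is strictly closer to $p$ than $y_1$ is, which gives (iii). ∎
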